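# A ONE-STEP REDUCTION FOR RATIONALLY CONSTRAINED RATIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Manousiouthakis and Sourlas (1992) showed that every rationally constrained rational programming (RCRP) problem is equivalent to a convex quadratically constrained quadratic program with one additional constraint that is quadratic, concave and separable. A simpler proof is given here. The equivalent program is written down directly and verified in a few lines, with no intermediate problem, eigendecomposition or data-dependent convexifying constant. The feasible set may be unbounded, and the denominators may vanish or change sign. The same program gives a short proof of those authors' second theorem: a suitable implementation of the Generalized Benders Decomposition Algorithm (GBDA) converges to the global optimum of a feasible RCRP problem, provided that its separable reverse convex master problems are solved globally.

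KEYWORDS: Rational programming; Exact reformulation; Reverse convex; Benders decomposition.

## I. INTRODUCTION

Rational programs describe many design problems, including those with binary decisions. Their local minima need not be global, so it is useful to confine their nonconvexity to one simple constraint. Tuy (1986, 1987) developed this idea for differences of convex functions and gave algorithms for convex programs with one reverse convex constraint.

Manousiouthakis and Sourlas (1992) showed that for RCRP problems this can be done exactly, with quadratic functions only and with a separable reverse convex constraint. Their proof has three stages. It clears denominators, lowers the degree to two by naming products, and splits each quadratic form into convex and concave parts by an eigendecomposition. The concave parts are then summed, and a further eigendecomposition makes the sum separable.

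The shortest earlier route known to us retains three stages but improves the last. After clearing denominators, one lowers the degree in the standard way (see Park and Boyd, 2017, §2.1). One then adds to each function a multiple of $\|x\|^2-t$ large enough to make it convex, and imposes $\|x\|^2\le t$ and $t\le\|x\|^2$. For this use of the squared norm see Kojima, Matsumoto and Shida (1999), which is the closest predecessor of our argument.

Ratios can also be handled without clearing denominators. Charnes and Cooper (1962) divided the variables of a linear fractional program by its denominator. Bugarin, Henrion and Lasserre (2016) used one normalized moment vector for each ratio in a sum. He, Liu and Tawarmalani (2023) used such a normalization to study convex hulls.

In this paper these two known devices, the normalization and the squared norm, are combined so that the three stages become one. The new variables are the monomials divided by the denominators. All the data then enter linearly, and zero denominators are excluded automatically. The only nonlinear relations left have the form $ab=c$, and all of them are enforced by

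$$\|x\|^2\pm(ab-c)\le t\le\|x\|^2 .$$

Section II contains the complete proof of the equivalence, which uses no outside result. Section III derives the convergence theorem, and Section IV gives examples.

## II. EQUIVALENCE OF THE FOUR PROBLEMS

Let $f^j,g^j$, $j=0,\dots,k$, be real polynomials in $z\in\mathbb R^n$ of degree at most $m$, where $m\ge1$. The RCRP problem is

$$\min_z\ \frac{f^0(z)}{g^0(z)}\qquad\text{subject to}\qquad \frac{f^j(z)}{g^j(z)}\le0,\quad j=1,\dots,k. \tag{P1}$$

At a feasible point all the ratios must be defined, that is, $g^j(z)\ne0$ for $j=0,\dots,k$. Three successively smaller classes are considered.

- **(P2)** consists of the problems (P1) with polynomial objective and constraints.
- **(P3)** consists of the problems (P2) of degree at most two.
- **(P4)** consists of the problems (P3) whose objective and constraint functions are convex, except that the last constraint function has a diagonal, negative semidefinite quadratic part.

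A linear equation counts as two linear inequalities.

An *exact transformation* of a problem is a second problem, in the original variables and possibly some new ones, with the following property. Deleting the new variables is a bijection between the two feasible sets, and it preserves the objective value. Feasibility, optimal values and global minimizers then correspond. Two classes are *equivalent* ($\Leftrightarrow$) if every problem in either class has an exact transformation in the other.

**Theorem 1** (Manousiouthakis and Sourlas, 1992)**:**

$$\text{P1}\Leftrightarrow\text{P2}\Leftrightarrow\text{P3}\Leftrightarrow\text{P4}.$$

**Proof:**

Since $\text{P4}\subset\text{P3}\subset\text{P2}\subset\text{P1}$, it suffices to transform (P1) into (P4).

Introduce a variable $u^j_\mu$ for each $j=0,\dots,k$ and each monomial $\mu$ of degree at most $m$. Let $x=(z,u)$, and let $t$ be one more variable. For a polynomial $p=\sum_\mu p_\mu\mu$, write $\langle p,u^j\rangle=\sum_\mu p_\mu u^j_\mu$. With the Euclidean norm, consider

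$$\min_{x,t}\ \langle f^0,u^0\rangle \tag{1}$$

subject to

$$\langle g^j,u^j\rangle=1\quad(0\le j\le k),\qquad \langle f^j,u^j\rangle\le0\quad(1\le j\le k), \tag{1a}$$

$$\|x\|^2\pm\big(z_iu^j_\mu-u^j_{z_i\mu}\big)\le t\qquad(\text{both signs, all } i,j,\ \deg\mu<m), \tag{1b}$$

$$t\le\|x\|^2. \tag{1c}$$

This problem is in (P4). Indeed, the objective and (1a) are linear, the quadratic parts $\|x\|^2\pm z_iu^j_\mu$ in (1b) are nonnegative because $|ab|\le a^2+b^2$, and $t-\|x\|^2$ is concave and separable.

Constraints (1b) and (1c) say that

$$\big|z_iu^j_\mu-u^j_{z_i\mu}\big|\le t-\|x\|^2\le0 .$$

They therefore hold exactly when $t=\|x\|^2$ and every $u^j_{z_i\mu}$ equals $z_iu^j_\mu$. By induction on the degree, the latter condition means that $u^j_\mu=\mu(z)\,u^j_1$ for all $j$ and $\mu$. In that case $\langle p,u^j\rangle=p(z)\,u^j_1$. The equation $\langle g^j,u^j\rangle=1$ thus says that $g^j(z)\ne0$ and $u^j_1=1/g^j(z)$, and then $\langle f^j,u^j\rangle=f^j(z)/g^j(z)$.

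Hence $(z,u,t)$ is feasible for (1) if and only if $z$ is feasible for (P1) and

$$u^j_\mu=\frac{\mu(z)}{g^j(z)},\qquad t=\|x\|^2. \tag{2}$$

At such points the two objectives are equal. ∎

**Remark 1:** No arithmetic is performed on the data. The coefficients of (P1) are copied into the objective and (1a), while (1b) and (1c) depend only on $n$, $m$ and $k$. The vector $x$ has $N=n+(k+1)\binom{n+m}{m}$ coordinates. Since (2) is continuous on the feasible set, local minimizers correspond as well.

## III. SOLUTION METHODOLOGY FOR (P4)

The second theorem of Manousiouthakis and Sourlas asserts that some implementation of the GBDA (Geoffrion, 1972) converges to the global optimum of (P1) through a series of separable, quadratically constrained, reverse convex programming (RCP) problems. Their proof appeals to strong duality and to Geoffrion's convergence theory. The implementation below is built on (1) and so differs from theirs. Its multipliers are explicit, and neither appeal is needed.

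Write the objective of (1) as $c^Tx$. Let $P\subset\mathbb R^N$ be the polyhedron (1a), and let $Q$ be the finite set of convex quadratics on the left of (1b). Define

$$r(y)=\max_{q\in Q}q(y)-\|y\|^2\ge0,\qquad F=\{y\in P:\ r(y)=0\}.$$

Thus $r$ is the largest error in the equations $u^j_{z_i\mu}=z_iu^j_\mu$. By the proof of Theorem 1, minimizing $c^Ty$ over $F$ is an exact transformation of (P1). Let $v$ be the infimum and $S$ the set of minimizers.

For real $R\ge1$, put $P_R=P\cap[-R,R]^N$. Let $v_R$ and $S_R$ be the minimum and the set of minimizers over the compact set $F\cap P_R$, with $v_R=+\infty$ if that set is empty. Then $v_R\downarrow v$ as $R\to\infty$. Once the box contains a point of $S$, we have $v_R=v$ and $S_R\subset S$.

**Theorem 2:**

*For every problem (P1) there is an implementation of the GBDA, with parameters $R\ge1$ and $\varepsilon\ge0$, whose primal is convex and whose relaxed masters are separable, quadratically constrained RCP problems. If the masters are solved globally, the following statements hold.*

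*(a) A run with $\varepsilon=0$ that stops either returns a point of $S_R$ or shows that $F\cap P_R$ is empty. If it does not stop, its master values are nondecreasing and converge to $v_R$, and all accumulation points of its iterates lie in $S_R$. Every run with $\varepsilon>0$ stops.*

*(b) No bound on the variables need be known. Perform the runs with $R=1,2,\dots$ and $\varepsilon=2^{-R}$. If (P1) is feasible, the runs with large $R$ return points $y_R$ such that $c^Ty_R\to v$, where $v=-\infty$ is allowed. If the minimum is attained, then also $\operatorname{dist}(y_R,S)\to0$. If (P1) is infeasible, every run with large $R$ ends at an infeasible master.*

**Proof:**

As in the 1992 paper, the complicating variable is a copy of the variables that are squared in the concave constraint. Here it is a copy $y\in P_R$ of $x$. Fixing $y$ gives a convex problem.

*Primal:*

$$\min_{x,t}\ c^Tx\qquad\text{subject to}\qquad q(x)-t\le0\ \ (q\in Q),\qquad y-x=0,\qquad t-\|y\|^2\le0. \tag{3}$$

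This problem is feasible exactly when $r(y)=0$, and its value is then $c^Ty$.

Benders cuts are obtained by minimizing Lagrangians of (3) over $(x,t)$. The multiplier $c$ on $y-x=0$, with all others zero, gives the exact optimality cut

$$\min_{x,t}\,[c^Tx+c^T(y-x)]=c^Ty .$$

We use it as the objective of the master.

If (3) is infeasible at $\bar y$, choose $q\in Q$ attaining the maximum in $r(\bar y)$. Give the multipliers $1$, $\nabla q(\bar y)$ and $1$ to this $q$-constraint, the equation and the last constraint, respectively. By convexity of $q$, the resulting feasibility cut is $L(y;\bar y)\le0$, where

$$\begin{aligned}L(y;\bar y)&=\min_{x,t}\big[q(x)-t+\nabla q(\bar y)^T(y-x)+t-\|y\|^2\big]\\&=q(\bar y)+\nabla q(\bar y)^T(y-\bar y)-\|y\|^2 .\end{aligned}\tag{4}$$

This function is quadratic, concave and separable in $y$. It satisfies

$$L(\bar y;\bar y)=r(\bar y),\qquad L(y;\bar y)\le q(y)-\|y\|^2\le r(y). \tag{5}$$

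*Relaxed master:*

$$\min_{y\in P_R}\ c^Ty\qquad\text{subject to}\qquad L(y;y^i)\le0,\quad i=1,\dots,p-1. \tag{6}$$

This is an RCP problem of the required kind. A run proceeds as follows.

*Step 1:* Set $p=1$.

*Step 2:* If (6) is infeasible, stop. Otherwise let $y^p$ be a global minimizer, which exists by compactness.

*Step 3:* If $r(y^p)\le\varepsilon$, stop and return $y^p$. Otherwise form the cut (4) at $y^p$, increase $p$ by one and go to Step 2.

*Part (a).* By (5), no cut removes a point of $F$. An infeasible master therefore shows that $F\cap P_R$ is empty. Also, the values $c^Ty^p$ are nondecreasing and at most $v_R$, so an iterate with $r(y^p)=0$ lies in $S_R$.

Suppose that the run is infinite. The gradients $\nabla q(\bar y)-2y$ of the cuts are bounded in norm by some $K$, for all $q\in Q$ and all $y,\bar y$ in the box. For $i<p$, (5) and (6) give

$$\varepsilon<r(y^i)\le L(y^i;y^i)-L(y^p;y^i)\le K\|y^p-y^i\|.$$

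By compactness the iterates have accumulation points. Apply this inequality to consecutive terms of a subsequence converging to any such point $y^*$. It follows that $\varepsilon=0$ and $r(y^*)=0$. Since $y^*\in P_R$ and $c^Ty^*\le v_R$, we obtain $y^*\in S_R$ and $c^Ty^p\uparrow v_R$.

*Part (b).* We use two standard facts (Bochnak, Coste and Roy, 1998, §§2.2 and 2.6). First, a set defined by a first-order formula in real polynomial equations and inequalities is semialgebraic. Second, if $\varphi:[1,\infty)\to\mathbb R$ has a semialgebraic graph, then $|\varphi(R)|\le R^d$ for some $d$ and all large $R$. They are applied as in the usual proof of the Łojasiewicz inequality.

For real $R\ge1$, define the compact set

$$E_R=\{y\in P_R:\ c^Ty\le v_R,\ \ \|y-w\|\ge1/R\ \text{ for all } w\in S_R\}.$$

A point of $E_R$ with $r(y)=0$ would itself belong to $S_R$, which is impossible. Hence $\delta(R)=\min(\{1\}\cup r(E_R))$ is positive. The function $1/\delta$ is semialgebraic by the first fact. By the second, $\delta(R)\ge R^{-d}>2^{-R}$ for all large $R$.

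For such $R$, a returned point $y_R$ has $r(y_R)<\delta(R)$ and so lies outside $E_R$. But $y_R\in P_R$ and $c^Ty_R\le v_R$. Therefore

$$\|y_R-w_R\|<1/R\qquad\text{for some } w_R\in S_R. \tag{7}$$

If (P1) is infeasible, then $S_R$ is empty, so these runs cannot return a point and must end at an infeasible master. If (P1) is feasible, then $F\cap P_R$ is nonempty for large $R$, so a point is returned. By (7), $|c^Ty_R-v_R|\le\|c\|/R$, and hence $c^Ty_R\to v$. If $S$ is nonempty, then eventually $S_R\subset S$, and (7) gives $\operatorname{dist}(y_R,S)<1/R$. ∎

**Remark 2:** Each cut (4) removes an open ball. Such cuts are the cutting spheres that Bednarczuk, Bruccola, Pesquet and Rutkowski (2024) studied for weakly convex constraints. The compactness argument in part (a) goes back to Kelley (1960).

**Remark 3:** Theorem 2 is a convergence statement. A point returned with $\varepsilon>0$ satisfies the bilinear equations only to within $\varepsilon$, and part (b) does not say how large $R$ must be.

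## IV. EXAMPLES

### 1. A Problem with a Pole

Consider

$$\min z^2\qquad\text{subject to}\qquad \frac{1-z}{z^2}\le0 .$$

The feasible set is $[1,\infty)$ and the optimal value is $1$. The 1992 proof replaces $f^j/g^j\le0$ by $f^jg^j\le0$. Here this gives $(1-z)z^2\le0$, which admits $z=0$ with value $0$. That step therefore needs an additional constraint when a denominator can vanish.

Program (1) needs no such addition. Write $u^0=(a_0,a_1,a_2)$, $u^1=(b_0,b_1,b_2)$ and $x=(z,a,b)$. The program is

$$\min a_2$$

subject to

$$a_0=1,\qquad b_2=1,\qquad b_0-b_1\le0,$$

$$\|x\|^2\pm(za_l-a_{l+1})\le t,\qquad \|x\|^2\pm(zb_l-b_{l+1})\le t\qquad(l=0,1),$$

$$t\le\|x\|^2 .$$

The constraints force $zb_1=b_2=1$, which excludes the pole. At the unique minimizer all seven coordinates of $x$ equal $1$, and $t=7$.

### 2. A Benders Cut

In the same problem, let $\bar y\in P$ be the point with $z=0$, $a=(1,0,0)$ and $b=(0,0,1)$. Then $r(\bar y)=1$, and the maximum is attained by $q(x)=\|x\|^2+b_2-zb_1$. For $y=(z,a,b)$, formula (4) gives

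$$L(y;\bar y)=b_2-\|y-\bar y\|^2 .$$

Since $b_2=1$ on $P$, the cut removes from $P$ the open unit ball centred at $\bar y$.

## V. CONCLUSIONS

Every RCRP problem has the explicit exact transformation (1). Dividing the monomials by the denominators makes the data enter linearly, and one chain of inequalities enforces all the remaining relations. This proves the equivalence of (P1)–(P4) in a single step. It also gives the Benders cuts in closed form, and with them a direct proof of convergence when the master problems are solved globally. The simplification concerns the proofs, and no gain in computational efficiency is claimed.
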